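# How fast can fast cooling be? Sharp bounds for simulated annealing under a uniform spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a function with minimum $0$ on a finite state space. Choi's variant $X^{M_2}$ of simulated annealing keeps a spectral gap bounded away from zero whenever its hill-climbing constant satisfies $c_{M_2}\le0$. We determine how much speed such a gap can guarantee. Consider all landscapes with gap at least $\lambda$ and heat capacity at most $d$ at every temperature, where $d\ge3$. Start in equilibrium at temperature $1$, and allow any deterministic non-increasing cooling schedule. We ask for the worst-case time until the current state has energy at most $\varepsilon d$ with probability $1-\delta$. As $\varepsilon\to0$, uniformly in $d$ and in $\delta\in[\varepsilon^d,1/2]$, this time is asymptotic to $w\log(1/\varepsilon)/(4\lambda)$, where

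$$\frac1w\int_0^w\Big(x-d\log\Big(1+\frac xd\Big)\Big)\mathrm dx=\log\frac{\sqrt d\,\log(1/\varepsilon)}{\delta}.$$

For fixed $d$, the optimal worst-case expected energy at time $t$ is $\exp\{-(2+o(1))\sqrt{\lambda t}\}$. The lower bounds hold on landscapes with $c_{M_1}>c_{M_2}=0$, which depend on the parameters and the time horizon but not on the schedule.

## 1. Introduction

Classical simulated annealing has to be cooled slowly because its spectral gap vanishes as the temperature $T$ decreases. This leads to the logarithmic schedules of Hajek (1988) and Holley and Stroock (1988), and to the optimal polynomial rates of Catoni (1992).

Choi (2019) replaced the minimum in the Metropolis rule by a maximum. The resulting chain $X^{M_2}$ can have a gap bounded below at all temperatures even when $U$ has non-global local minima. This is the regime $c_{M_1}>c_{M_2}=0$. There Choi proves convergence whenever $(1/T)'\to0$, for instance under $T(t)=(t+1)^{-\alpha}$ with $\alpha<1$. The condition is derived from the gap and does not involve the number of states.

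We ask how far a guarantee of this kind can be improved. Since the chain relaxes exponentially fast at each temperature, one might expect a good schedule to give an exponentially small error. We show that no deterministic non-increasing schedule does so uniformly in the size of the landscape, and we find the optimal rate with its constant. Throughout, the gap is at least $\lambda$, the heat capacity is at most $d$, and the chain starts in equilibrium. There are three contributions.

1. **The optimal running time.** Theorem 3.1 gives the time needed for small accuracy $\varepsilon$ and failure probability $\delta\in[\varepsilon^d,1/2]$, up to a factor $1+o(1)$ that is uniform in $d\ge3$ and $\delta$. For fixed $d$ and $\delta$, it is $\log(1/\varepsilon)\log\log(1/\varepsilon)/(2\lambda)$. For large $d$, each halving of the energy costs at least a constant times $\sqrt{d\log d}/\lambda$ on average.

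2. **The optimal expected error.** For fixed $d$, Theorem 3.2 shows that the best guarantee at time $t$ is $\exp\{-(2+o(1))\sqrt{\lambda t}\}$.

3. **Landscapes that attain the bounds.** We construct a birth-death chain that is asymptotically as slow as its gap permits, and realize it as $X^{M_2}$ with $c_{M_1}>c_{M_2}=0$. The main step is a speed limit for a weighted average of quantiles of the logarithm of the energy.

The closest earlier upper bounds come from the warm-start argument of Kalai and Vempala (2006) and Lovász and Vempala (2006). The lower bounds of Kalai and Vempala (2006) and Štefankovič et al. (2009) count the temperatures needed when consecutive Gibbs distributions must overlap. Ours concern the running time of the chain and impose no overlap condition. Remark 3.1 compares the results in more detail.

Section 2 defines the class of landscapes and collects some norm estimates. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their scope, and Section 6 lists open problems.

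## 2. Preliminaries

### 2.1. The variant $X^{M_2}$ and its fast cooling regime

A *landscape* consists of a finite set $\mathcal X$, an irreducible generator $Q$ reversible with respect to a probability $\pi$, and a function $U$ with $\min U=0$. We write $\beta=1/T$ and

$$Z(\beta)=\pi(e^{-\beta U}),\qquad \mu_\beta(x)=\frac{e^{-\beta U(x)}\pi(x)}{Z(\beta)}.$$

**Definition 2.1** (The variant $X^{M_2}$; Choi, 2019). At inverse temperature $\beta$, the generator $M_{2,\beta}$ has off-diagonal entries

$$M_{2,\beta}(x,y)=Q(x,y)\,e^{\beta(U(x)-U(y))_+}.$$

It is reversible with respect to $\mu_\beta$. In this paper a *cooling schedule* is a deterministic non-increasing function $T:[0,t]\to(0,1]$. The chain $X^{M_2}$ has generator $M_{2,1/T(s)}$ at time $s$ and initial law $\mu_1$.

The initial temperature only fixes the unit of energy. If the unit is chosen so that $U\le1$, then $\pi\le e\mu_1$, and our upper bounds on the error hold from $\pi$ at the cost of a factor $e$.

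Let $H_1(x,y)$ be the minimum, over $Q$-paths $(\gamma_k)$ from $x$ to $y$, of $\max_k U(\gamma_{k-1})\vee U(\gamma_k)$. Define $H_2$ in the same way with $\wedge$ in place of $\vee$. The hill-climbing constants are

$$c_{M_i}=\max_{x\ne y}\{H_i(x,y)-U(x)-U(y)\},\qquad i=1,2.$$

Lemma 4.1 of Choi (2019) states that the spectral gap satisfies $\lambda_2(-M_{2,\beta})\ge Ae^{-\beta c_{M_2}}$ for some $A>0$. Every landscape with $c_{M_2}\le0$ therefore belongs to one of the following classes.

**Definition 2.2** (The class $\mathcal C(\lambda,d)$). A landscape belongs to $\mathcal C(\lambda,d)$ if, for all $\beta>0$,

$$\lambda_2(-M_{2,\beta})\ge\lambda,\qquad \beta^2\operatorname{Var}_{\mu_\beta}(U)\le d.$$

The second quantity is the heat capacity, and $d$ acts as a dimension. For example, convex functions on $\mathbb R^d$ satisfy this bound (Fradelizi et al., 2016).

The bound says that $\log Z(\beta)+d\log\beta$ is concave. Integrating it also gives

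$$\mu_\beta(U)\le d/\beta,\qquad \mu_\beta(e^{\beta U/2})=Z(\beta/2)/Z(\beta)\le2^d.\tag{2.1}$$

### 2.2. Norm estimates along a cooling schedule

For a non-negative measure $\nu$ with mass $|\nu|$, and for $\theta\in(0,1]$, put $q=1/(1-\theta)$ and

$$\|\nu\|_{\theta,\beta}:=\Big\|\frac{\mathrm d\nu}{\mathrm d\mu_\beta}\Big\|_{L^q(\mu_\beta)}=Z(\beta)^\theta\Big\|\frac{\mathrm d\nu}{\mathrm d\pi}\,e^{\theta\beta U}\Big\|_{L^q(\pi)}.\tag{2.2}$$

This norm is non-decreasing in $\theta$ and is at least $|\nu|$. The use of such norms in annealing goes back to Holley and Stroock (1988). For their decay under a Poincaré inequality, see Vempala and Wibisono (2019).

**Lemma 2.1.** *For a landscape in $\mathcal C(\lambda,d)$ the following hold.*

1. (Holding the temperature) *For $\theta,\eta\in(0,1)$ and $\tau\ge0$,*
$$\big\|\big(\nu e^{\tau M_{2,\beta}}-\eta^{-1}|\nu|\mu_\beta\big)_+\big\|_{\theta,\beta}\le e^{-4\lambda(1-\eta)\theta(1-\theta)\tau}\|\nu\|_{\theta,\beta}.$$

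2. (Lowering the temperature) *If $0<\theta'<\theta\le1$ and $\theta\beta=\theta'\beta'+(\theta-\theta')\gamma$ with $\beta',\gamma>0$, then*
$$\|\nu\|_{\theta',\beta'}\le(\beta/\beta')^{d\theta'}(\beta/\gamma)^{d(\theta-\theta')}\|\nu\|_{\theta,\beta}.$$

3. (Exponential moment) *If $\nu$ is obtained from $\mu_{\beta_0}$ by running the chain at finitely many increasing inverse temperatures, all at least $\beta_0$, then $\nu(e^{\beta_0U/2})\le2^d$.*

**Proof.** For item 1, let $f_s$ be the density of $\nu e^{sM_{2,\beta}}$ with respect to $\mu_\beta$. Put $h_s=(f_s-|\nu|/\eta)_+$, and let $\mathcal E$ be the Dirichlet form. Then

$$\frac{\mathrm d}{\mathrm ds}\mu_\beta(h_s^q)=-q\,\mathcal E(h_s^{q-1},f_s)\le-q\,\mathcal E(h_s^{q-1},h_s)\le-4\theta\,\mathcal E(h_s^{q/2},h_s^{q/2}).$$

The last step is the Stroock–Varopoulos inequality $(a-b)(a^{q-1}-b^{q-1})\ge4(q-1)q^{-2}(a^{q/2}-b^{q/2})^2$. Markov's inequality gives $\mu_\beta(h_s>0)\le\eta$, so $\operatorname{Var}(h_s^{q/2})\ge(1-\eta)\mu_\beta(h_s^q)$. Apply the gap bound, integrate and take $q$-th roots.

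For item 2, Hölder's inequality in the last expression of (2.2) gives the claim with the factor $Z(\beta')^{\theta'}Z(\gamma)^{\theta-\theta'}Z(\beta)^{-\theta}$. Concavity of $\log Z+d\log\beta$ bounds this factor as stated.

For item 3, let $\gamma=\beta_0/2$. When the current inverse temperature is $\beta$, take $\theta=\gamma/(\beta-\gamma)$. Formula (2.2), with $\mu_\gamma$ in place of $\pi$, reads

$$\Big\|\frac{\mathrm d\nu}{\mathrm d\mu_\gamma}e^{\gamma U}\Big\|_{L^q(\mu_\gamma)}=\Big(\frac{Z(\gamma)}{Z(\beta)}\Big)^\theta\|\nu\|_{\theta,\beta}.$$

The right side does not increase while $\beta$ is held fixed. The left side does not increase when $\beta$ is raised, since $q$ decreases. The common value starts at $Z(\gamma)/Z(\beta_0)\le2^d$ and dominates $\nu(e^{\gamma U})$. ∎

## 3. Main results

We measure the error in two ways:

- by the probability of missing a given energy level, in Theorem 3.1 and Corollary 3.1;
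- by the expected energy, in Theorem 3.2.

One function governs both. For $x\ge0$ and $w>0$, let

$$m(x)=\frac{x}{d+x},\qquad \Lambda(x)=\int_0^xm=x-d\log\Big(1+\frac xd\Big),$$

$$I_d(w)=\frac1w\int_0^w\Lambda(x)\,\mathrm dx=\int_0^wm(x)\Big(1-\frac xw\Big)\mathrm dx.\tag{3.1}$$

The function $I_d$ is convex and increases from $0$ to $\infty$. We denote its inverse by $w_d$.

**Proposition 3.1** (Properties of $w_d$). *Let $d,\ell\ge1$ and $w=w_d(\ell)$.*

1. *$2\ell\le w\,m(w)\le6\ell$. In particular, $2\ell\le w\le9\ell\sqrt d$ and $w^2\ge2\ell d$.*
2. *$w\sim2\ell$ as $\ell/d\to\infty$, and $w\sim\sqrt{6d\ell}$ as $\ell/d\to0$.*
3. *$w_{d+2}(\ell)/w_d(\ell)\to1$ as $\ell\to\infty$, uniformly in $d$.*

By (2.1), the initial mean energy is at most $d$. The level $\varepsilon d$ below is a fraction $\varepsilon$ of this bound.

**Theorem 3.1** (Optimal running time). *For every $\eta\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\eta$, with the following property. Let $\lambda>0$, $d\ge3$, $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^d\le\delta\le1/2$. Put*

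$$L=\log\frac1\varepsilon,\qquad \ell=\log\frac{L\sqrt d}{\delta},\qquad t_*=\frac{L\,w_d(\ell)}{4\lambda}.$$

1. *For every $t\ge(1+\eta)t_*$ there is a cooling schedule under which $\mathbb P(U(X^{M_2}_t)>\varepsilon d)\le\delta$ on every landscape in $\mathcal C(\lambda,d)$.*
2. *There is a landscape in $\mathcal C(\lambda,d)$, with $c_{M_1}>c_{M_2}=0$, on which $\mathbb P(U(X^{M_2}_t)>\varepsilon d)>\delta$ for every $t\le(1-\eta)t_*$ and every cooling schedule.*

The schedule in item 1 is a staircase version of exponential cooling, at a rate slightly below $4\lambda/w_d(\ell)$, followed by a period at constant temperature. In item 2, the schedule may be chosen with full knowledge of the landscape.

Inserting item 2 of Proposition 3.1 gives two explicit regimes.

**Corollary 3.1** (Low and high dimension). *Fix $\delta\in(0,1/2]$.*

1. *For fixed $d\ge3$, we have $t_*\sim L\log L/(2\lambda)$ as $\varepsilon\to0$. As $\lambda t\to\infty$, the best accuracy that a cooling schedule can guarantee on $\mathcal C(\lambda,d)$ at time $t$, with probability $1-\delta$, is therefore*
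$$\varepsilon=\exp\Big\{-(2+o(1))\frac{\lambda t}{\log(\lambda t)}\Big\}.$$
2. *If $d\to\infty$ and $L\to\infty$ with $L=d^{o(1)}$, then $t_*\sim L\sqrt{3d\log d}/(4\lambda)$.*

For the expected energy, an early failure costs more than a late one. The schedule used in the next result accordingly cools at an increasing exponential rate.

**Theorem 3.2** (Optimal expected error). *Fix $d\ge3$ and $\eta\in(0,1)$. The following hold when $\lambda t$ is sufficiently large.*

1. *There is a cooling schedule on $[0,t]$ under which $\mathbb E\,U(X_t^{M_2})\le e^{-(2-\eta)\sqrt{\lambda t}}$ on every landscape in $\mathcal C(\lambda,d)$.*
2. *There is a landscape in $\mathcal C(\lambda,d)$, depending on $t$ and with $c_{M_1}>c_{M_2}=0$, on which $\mathbb E\,U(X_t^{M_2})\ge e^{-(2+\eta)\sqrt{\lambda t}}$ under every cooling schedule.*

The intuition for the lower bounds is as follows. A gap $\lambda$ only forces a chain that lies above equilibrium to lose energy at a speed of order $\lambda T$. Once a fluctuation has left the chain far enough behind, further cooling slows it down and it does not catch up. Such a fluctuation can occur at any stage, and the probabilities add up.

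**Remark 3.1** (Comparison with earlier bounds). The usual warm-start argument multiplies $\beta$ by $1+d^{-1/2}$ at each stage and adds up the errors. In our setting it gives a time of order $L\sqrt d\,\ell/\lambda$. With larger steps the same argument reaches the order of $t_*$; see Kook and Vempala (2025) for related uses of Rényi warm starts. What is new in our upper bounds is the constant.

The action bounds of Guo et al. (2025) and He et al. (2026) need weaker assumptions than a uniform gap, but their running times are polynomial in $1/\delta$. Chehab et al. (2024) prove lower bounds for tempered Langevin dynamics, in examples where functional inequalities deteriorate. In our examples the gap is at least $\lambda$ throughout. We know of no earlier lower bound showing that the logarithmic loss in the warm-start argument is unavoidable under this hypothesis.

## 4. Proof of the main results

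Multiplying $Q$ by a constant rescales time, so we take $\lambda=1/4$. It suffices to treat $\eta<1/100$ and to prove the theorems with $\eta$ replaced by an absolute multiple of $\eta$. The symbol $\ell_0$ denotes a large constant that depends only on $\eta$.

### 4.1. Proof of Proposition 3.1

Since $m$ is concave and increasing, $(x/w)m(w)\le m(x)\le m(w)$ on $[0,w]$. Substituting in (3.1) gives $2\ell\le w^2/(d+w)\le6\ell$. This implies $w\le6\ell+\sqrt{6d\ell}$, and item 1 follows.

Next, $I_d(w)=d\,I_1(w/d)$. We have $I_1(x)\sim x^2/6$ at $0$ and $I_1(x)\sim x/2$ at infinity, which proves item 2.

The same scaling identity, and the fact that $I_d$ decreases in $d$, give $w_d\le w_{d+2}\le(1+2/d)w_d$. This proves item 3 for $d\ge\sqrt\ell$. Item 2 covers $d\le\sqrt\ell$. ∎

### 4.2. Proof of the upper bounds

Both upper bounds follow from the next lemma, whose proof closes this subsection.

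**Lemma 4.1** (Exponential cooling). *Let $d\ge1$, $\beta_0>0$ and $\ell,K\ge\ell_0$. There is a non-decreasing step function $\beta(\cdot)\ge\beta_0$, of duration at most $(1+6\eta)Kw_d(\ell)$ and with final value $\beta'\ge e^K\beta_0$, that has the following property. On every landscape in $\mathcal C(1/4,d)$, it carries $\mu_{\beta_0}$ to within total variation distance $K\sqrt d\,e^{-(1+\eta/2)\ell}$ of $\mu_{\beta'}$.*

**Proof of Theorem 3.1, item 1.** Note that $\ell\ge\log L$ is large when $\varepsilon_0$ is small. Apply Lemma 4.1 with $\beta_0=1$ and $K=L+\log(4+2L)$, and hold the last temperature until time $t$. The total variation error is at most $(K/L)e^{-\eta\ell/2}\delta\le\delta/2$. By (2.1),

$$\mu_{\beta'}(U>\varepsilon d)\le2^de^{-(2+L)d}\le\varepsilon^d/2\le\delta/2.$$

Since $K\sim L$, the claim follows. ∎

**Proof of Theorem 3.2, item 1.** Let $r=\lceil1/\eta\rceil$ and let $L$ be large. Starting from $\beta_0=1$, concatenate $r$ schedules from Lemma 4.1, with $K=L/r$ and $\ell_j=(1-j/r)L$ for $0\le j<r$. Stage $j$ starts at some $\beta_j\ge e^{jL/r}$ and has error at most $e^{-\ell_j}$. Since $w_d(\ell_j)\sim2\ell_j$, the total duration is at most $(1+8\eta)L^2$. Choose $L$ so that this bound equals $t$, and hold the last value $\beta_r$ for any remaining time.

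Let $\nu_j$ be the final law when stage $j$ is started from $\mu_{\beta_j}$, and let $\nu_r=\mu_{\beta_r}$. Then $\|\nu_j-\nu_{j+1}\|_{TV}\le e^{-\ell_j}$. Item 3 of Lemma 2.1 gives

$$\nu_j(U)-\nu_{j+1}(U)\le\int_0^\infty\min\{e^{-\ell_j},2^de^{-\beta_jx/2}\}\,\mathrm dx\le2(1+d+L)e^{-L}.$$

Also $\nu_r(U)\le de^{-L}$. Hence $\nu_0(U)\le e^{-(1-o(1))L}$. This is the claim, because $2\sqrt{\lambda t}=\sqrt t$. ∎

**Proof of Lemma 4.1.** Put $w=w_d(\ell)/(1-\eta)^3$ and $n=\lceil K/\log(1+1/w)\rceil$. Use the inverse temperatures $\beta_0(1+1/w)^k$, $1\le k\le n$, each for time $1/(1-\eta)$. Then hold the last one for a further time $4\ell/\eta$. Since $n\le K(w+1)+1$ and $w_d(\ell)\ge2\ell$, the duration is as claimed.

We split the law into pieces, each with an age. Initially there is one piece, $\mu_{\beta_0}$, of age $0$. In a step at inverse temperature $\beta$, with kernel $P$, each piece $\nu$ is replaced by $(\nu P-\eta^{-1}|\nu|\mu_\beta)_+$ and its age increases by one. The removed parts together form a new piece of age $0$. This new piece is at most $\eta^{-1}\mu_\beta$, because the masses sum to one.

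A piece of age $k$ is measured in the norm with exponent $\theta_k$, at the current temperature. Here $\theta_0=1$, and $\theta_k\in(0,\theta_{k-1})$ is the unique solution of

$$(\theta_{k-1}-\theta_k)\,m(x_k)=\theta_k/w,\qquad x_k=(1-\theta_k)w.$$

Write $\Delta_k=\theta_{k-1}-\theta_k$. When a piece passes from age $k-1$ to age $k$, apply item 2 of Lemma 2.1, for which $\beta/\gamma=1+x_k/d$, and then item 1. The logarithm of the norm increases by at most

$$d\Delta_k\log(1+x_k/d)-d\theta_k\log(1+1/w)-\theta_k(1-\theta_k).$$

We have $\theta_k(1-\theta_k)=\Delta_km(x_k)x_k$. Since $d\,m(x_k)\le w$, we also have

$$d\theta_k\log(1+1/w)\ge d\Delta_km(x_k)\Big(1-\frac1{2w}\Big)\ge d\Delta_km(x_k)-\frac{\Delta_k}2.$$

As $(d+x)m(x)=x$, the increase is at most $-\Delta_k\Lambda(x_k)+\Delta_k/2$. The function $\Lambda$ is increasing, so a piece of age $k$ has norm at most

$$\frac2\eta\exp\Big\{-\int_0^{1-\theta_k}\Lambda(sw)\,\mathrm ds\Big\}.$$

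Consider the $n+1$ pieces before the final holding period. If $\theta_k\le\eta$, convexity of $I_d$ shows that the integral is at least $(1-\eta)I_d((1-\eta)w)\ge(1+\eta)\ell$. Such a piece has mass at most $2\eta^{-1}e^{-(1+\eta)\ell}$.

Every other piece satisfies $\|\nu\|_{\eta,\beta'}\le2/\eta$. By Riesz–Thorin interpolation between $L^1$ and $L^2$, the operator $e^{\tau M_{2,\beta'}}-\mu_{\beta'}$ has norm at most $2e^{-\eta\tau/2}$ on $L^{1/(1-\eta)}(\mu_{\beta'})$. For $\tau=4\ell/\eta$ this is $2e^{-2\ell}$.

The final total variation error is thus at most $2(n+1)\eta^{-1}e^{-(1+\eta)\ell}$. Proposition 3.1 gives $n=O(K\ell\sqrt d)$, and the lemma follows. ∎

### 4.3. Construction of the hard landscapes

Fix a real number $D\ge1$ and a large integer $N$. On $\{0,\dots,N^2\}$, give state $i$ the energy $i/N$ and the weight $\alpha_i=\prod_{k=1}^i(1+D/k)$. From now on $\mu_\beta$ denotes the corresponding Gibbs distribution:

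$$\mu_\beta(i)\propto\alpha_iz^i,\qquad z=e^{-\beta/N}.$$

For $1\le i\le N^2$, define

$$r_i=\frac{\mu_\beta(i)}{\mu_\beta(i-1)}=z\Big(1+\frac Di\Big),\qquad \sigma_i=\frac{\mu_\beta([i,N^2])}{\mu_\beta(i)}.$$

The sequence $r_i$ decreases, so

$$\sigma_i\le1/(1-r_i)\quad\text{whenever }r_i<1.\tag{4.1}$$

Let $G_\beta$ be the birth-death generator with

$$G_\beta(i,i-1)=\sigma_i^2,\qquad G_\beta(i-1,i)=r_i\sigma_i^2.$$

It is reversible with respect to $\mu_\beta$, and its rates are polynomials in $z$ with non-negative coefficients. Let $Y$ be the chain with generator $G_{\beta(s)}$ at time $s$, where $\beta(\cdot)$ is non-decreasing. Unless stated otherwise, $Y_0\sim\mu_1$.

**Lemma 4.2** (Properties of $Y$).

1. *For all $\beta>0$, $\lambda_2(-G_\beta)\ge1/4$.*
2. *For all $\beta>0$, $\beta^2\operatorname{Var}_{\mu_\beta}(i/N)\le D+1$.*
3. *The transition operators of $Y$ preserve non-decreasing functions. If $Y_u\sim\mu_{\beta(u)}$, then for $s\ge u$ the law of $Y_s$ has a non-decreasing density with respect to $\mu_{\beta(s)}$.*

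**Proof.** Item 1 is a discrete Hardy inequality; compare Miclo (1999). If $f(0)=0$, then

$$\mu_\beta(f^2)=\sum_{i\ge1}\mu_\beta(i)\sigma_i\big(f(i)^2-f(i-1)^2\big)\le2\sum_{i\ge1}\mu_\beta(i)\sigma_if(i)\big(f(i)-f(i-1)\big).$$

Cauchy–Schwarz gives $\mu_\beta(f^2)\le4\langle-G_\beta f,f\rangle_{\mu_\beta}$.

For item 2, let $a$ and $V$ be the mean and variance of $i$. The identity $i\mu_\beta(i)=z(i+D)\mu_\beta(i-1)$ gives

$$\mathbb E[i\varphi(i)]\le z\,\mathbb E[(i+D+1)\varphi(i+1)]\quad\text{whenever }\varphi(N^2+1)\ge0.$$

Taking $\varphi=1$ and $\varphi(i)=i-a$ yields $a\le z(a+D+1)$ and $V\le z(V+a+D+1)$. Hence $V\le(D+1)z/(1-z)^2\le(D+1)N^2/\beta^2$.

The first assertion of item 3 is the stochastic monotonicity of birth-death chains (Keilson and Kester, 1977): two copies cannot cross without meeting. At a fixed temperature, reversibility shows that the density evolves under $e^{sG_\beta}$, so it stays non-decreasing. Raising $\beta$ multiplies it by an increasing function. This proves the second assertion for step schedules, and the general case follows by approximation. ∎

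We now show that $X^{M_2}$ can reproduce $Y$, uniformly over schedules.

**Lemma 4.3** (Realization by $X^{M_2}$). *Fix $D$, $N$ and $t_0,\varrho>0$. There are a landscape in $\mathcal C(1/4,D+2)$ with $c_{M_1}>c_{M_2}=0$, and a map $\iota:\mathcal X\to\{0,\dots,N^2\}$ with $U\ge\iota/N$, such that the following holds. For every $t\le t_0$ and every cooling schedule, the laws of $\iota(X_t^{M_2})$ and $Y_t$ are within total variation distance $\varrho$.*

**Proof.** Write $r_i\sigma_i^2=\sum_{j=1}^Jc_{ij}z^j$, where $J=2N^2$, $c_{ij}\ge0$ and $c_{i1}>0$. Let $v>0$ be small. The constants in $O(\cdot)$ below depend only on $D,N,t_0$.

Take $\mathcal X=\{0,\dots,N^2\}\times\{0,\dots,J\}$, with $\iota(i,j)=i$ and $U(i,j)=(i+j)/N$. Let $\pi(i,j)$ be proportional to $\alpha_i$ for $j=0$, and to $v\alpha_i$ for $j\ge1$. For $j\ge1$ the proposal rates are

$$Q((i,0),(i,j))=v^{-1},\qquad Q((i,j),(i,0))=v^{-2},$$

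$$Q((i-1,j),(i,j))=\frac{c_{ij}}v,\qquad Q((i,j),(i-1,j))=\frac{c_{ij}\alpha_{i-1}}{v\alpha_i}.$$

We call the first two kinds of move vertical and the last two horizontal. The generator $Q$ is irreducible and reversible with respect to $\pi$.

Under $M_{2,\beta}$, the chain drops from layer $j$ to layer $0$ at rate $v^{-2}z^{-j}$. Within layer $j$ it moves with generator $v^{-1}z^{-j}G^j$, where

$$G^j(i-1,i)=c_{ij}z^j,\qquad G^j(i,i-1)=c_{ij}z^j/r_i.$$

Each $G^j$ is polynomial in $z$, and $\sum_jG^j=G_\beta$.

*Hill-climbing constants.* From any state, drop to layer $0$ and follow $(i,0),(i,1),(i-1,1),\dots,(0,1),(0,0)$. No two consecutive states of this path lie above the starting energy, so $c_{M_2}\le0$. The strict local minimum $(1,0)$ shows that $c_{M_2}\ge0$ and $c_{M_1}>0$.

*Heat capacity.* The two coordinates are independent in equilibrium. The second contributes at most $v\sum_j(\beta j/N)^2z^j\le vJ\le1$.

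*Spectral gap.* Use the unnormalized Gibbs weights $\mu_\beta(i)$ on layer $0$ and $vz^j\mu_\beta(i)$ on layer $j$. Their total mass is $1+O(v)$. A vertical edge at $i$ has conductance $\mu_\beta(i)/v$. A horizontal edge has conductance

$$\mu_\beta(i-1)c_{ij}z^j=O\big(\mu_\beta(i-1)\wedge\mu_\beta(i)\big).$$

Given a function $F$ on $\mathcal X$ with Dirichlet form $\mathcal E(F)$, put $f(i,j)=F(i,0)$. The bounds above show that the squared norm and the horizontal Dirichlet form of $F-f$ are both $O(v)\mathcal E(F)$. The horizontal form of $f$ equals its Dirichlet form for $G_\beta$. Item 1 of Lemma 4.2 and the triangle inequality therefore give

$$\|F-\mu_\beta(f)\|\le\big(2+O(\sqrt v)\big)\sqrt{\mathcal E(F)}.$$

So the gap is at least $1/4-O(\sqrt v)$, uniformly in $\beta$.

*Dynamics.* We use a perturbed test function, as in Kurtz (1973). By approximation we may assume that the schedule is smooth. For $|\varphi|\le1$, let $f_s(i)=\mathbb E[\varphi(Y_t)\mid Y_s=i]$, and set

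$$F_s(i,0)=f_s(i),\qquad F_s(i,j)=f_s(i)+vG^jf_s(i)\quad(j\ge1).$$

On layer $0$ we have $(\partial_s+M_{2,\beta(s)})F_s=0$. On layer $j\ge1$ the terms of order $v^{-1}$ cancel, leaving

$$(\partial_s+M_{2,\beta(s)})F_s=\partial_sF_s+z^{-j}(G^j)^2f_s=O\big(z^{-j}+v|z'(s)|\big).$$

Monotonicity gives $\int|z'|\le1$. Let $j_s$ be the layer at time $s$. The number of drops to layer $0$ exceeds the number of departures from it by at most one, so

$$\mathbb E\int_0^tv^{-2}z^{-j_s}\mathbf 1_{\{j_s\ge1\}}\,\mathrm ds\le1+Jt/v.$$

Dynkin's formula now gives $|\mathbb E\varphi(\iota(X_t^{M_2}))-\mathbb E\varphi(Y_t)|=O(v)$.

Finally, multiply $Q$ by $1+O(\sqrt v)$ to make the gap at least $1/4$. The rates of $Y$ are bounded, so the same change of speed alters its law by $O(\sqrt v)$. It remains to take $v$ small. ∎

### 4.4. Proof of the lower bounds

By Lemma 4.3, it is enough to study $Y$. Fix $D\ge1$ and $\ell\ge\ell_0$, put $w=w_D(\ell)$, and fix $\kappa\ge w$ and $L,t_0>0$. The integer $N$ is taken large in terms of these parameters and $\eta$, independently of the schedule and of $t\le t_0$. Write

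$$\xi(s)=\log\beta(s),\qquad \zeta(s)=\xi(s)-4s/\kappa,\qquad A_s=\{i:\beta(s)\,i/N\ge D+3\kappa\}.$$

The states in $A_s$ lie well above equilibrium.

For fixed $N$, the law of $Y_t$ depends continuously on $t$ and on $z(\cdot)\in L^1[0,t]$. In proving non-strict bounds we may therefore assume that $t>0$ and that $\xi$ is continuous, with $\xi(0)=0$ and $\xi(t)\ge L$.

We state two lemmas and deduce the theorems before proving them.

**Lemma 4.4** (Falling behind). *Let $\Delta\ge12\kappa/(\eta^2(D+w))$. Suppose that $u<u'$, $\xi(u')\le L$ and*

$$\xi(u')-\xi(u)\ge\Delta,\qquad u'-u\le(1-27\eta)w\Delta.$$

*If $Y_u\sim\mu_{\beta(u)}$, then*

$$\mathbb P(Y_{u'}\in A_{u'})\ge\mu_{\beta(u')}(A_{u'})+e^{-(1-\eta^2/2)\ell}.$$

**Lemma 4.5** (Staying behind). *Suppose that $\xi(u)\le L$ and that $\zeta(s)\ge\zeta(u)$ for all $s\in[u,t]$. From any state in $A_u$ at time $u$, with probability at least $7/8$,*

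$$Y_t/N>(D+2\kappa)e^{-\zeta(u)-4t/\kappa}.$$

**Proof of Theorem 3.1, item 2.** Take

$$D=d-2,\qquad \kappa=\frac{4w}\eta,\qquad \Delta=\frac{48w}{\eta^3(D+w)},\qquad t_0=(1-30\eta)Lw.$$

By item 3 of Proposition 3.1, $t_0\ge(1-31\eta)t_*$. For $t\le t_0$ we have $4t/\kappa\le\eta L$.

Let $n=\lfloor(1-\eta)L/\Delta\rfloor$, which is at least $(1-2\eta)L/\Delta$ for large $L$. For $0\le k\le n$, let $u_k$ be the last time in $[0,t]$ at which $\zeta=k\Delta$. Each $u_k$ satisfies the hypotheses of Lemma 4.5, and $\xi(u_k)-\xi(u_{k-1})\ge\Delta$.

Call $k\ge1$ *short* if $u_k-u_{k-1}\le(1-27\eta)w\Delta$. At most $(1-3\eta)L/\Delta$ indices are not short, so at least $\eta L/\Delta$ are short. Define

$$\varphi_k(i)=\mathbb P(Y_t/N>\varepsilon d\mid Y_{u_k}=i),\qquad e_k=\mu_{\beta(u_k)}(\varphi_k).$$

By Lemma 4.2, $\varphi_k$ is non-decreasing and $\mathbb P(Y_t/N>\varepsilon d)\ge e_0$.

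Fix $k\ge1$ and write $\mu=\mu_{\beta(u_k)}$. Let $\nu$ be the law at time $u_k$ of the chain started in equilibrium at time $u_{k-1}$. Then

$$e_{k-1}-e_k=\sum_{i\ge1}\big(\varphi_k(i)-\varphi_k(i-1)\big)\big(\mu([0,i))-\nu([0,i))\big).$$

Every term is non-negative, because $\nu/\mu$ is non-decreasing. In particular $e_k\le e_0$.

Suppose that $k$ is short. Put $a=\min A_{u_k}$ and $p=e^{-(1-\eta^2/2)\ell}$. The ratio $\nu([0,i))/\mu([0,i))$ is non-decreasing in $i$, and by Lemma 4.4 it is at most $1-p$ at $i=a$. Hence

$$e_{k-1}-e_k\ge p\sum_{i=1}^a\big(\varphi_k(i)-\varphi_k(i-1)\big)\mu([0,i))\ge p\big(\varphi_k(a)-e_k\big).$$

Lemma 4.5 gives $\varphi_k(a)\ge7/8$, since $D+2\kappa\ge d$ and $k\Delta+4t/\kappa\le L$. If $e_0\le3/4$, each short index therefore contributes at least $p/8$. Consequently

$$e_0\ge\min\Big\{\frac34,\ \frac{\eta Lp}{8\Delta}\Big\}.$$

Proposition 3.1 gives $(D+w)/w\ge\sqrt{D/(6\ell)}\ge\sqrt{d/(18\ell)}$. Since $L\sqrt d\,e^{-\ell}=\delta$, the second entry of the minimum is at least $c\eta^4\ell^{-1/2}e^{\eta^2\ell/2}\delta$, where $c>0$ is absolute. Thus $e_0\ge3\delta/2$ when $\varepsilon_0$ is small. Apply Lemma 4.3 with $\varrho=\delta/4$. ∎

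**Proof of Theorem 3.2, item 2.** Define $L$ by $t=(1-33\eta)L^2$, and take $D=1$, $\kappa=4L/\eta$ and $\Delta=24\eta^{-4}$. Again $4t/\kappa\le\eta L$. Define $u_k$ as above for $0\le k\le n=\lfloor(1-3\eta)L/\Delta\rfloor$, and put

$$\ell_k=(1-2\eta)L-k\Delta\ge\eta L.$$

For large $L$ we have $2\Delta\sum_{k=1}^n\ell_k\ge(1-5\eta)L^2$. Some $k$ must therefore satisfy

$$u_k-u_{k-1}\le(1-27\eta)\,2\ell_k\Delta.$$

Since $2\eta L\le2\ell_k\le w_1(\ell_k)\le\kappa$, Lemmas 4.4 and 4.5 apply with $\ell=\ell_k$. One value of $N$ serves for all these finitely many choices. The law of $Y_{u_{k-1}}$ stochastically dominates equilibrium, so

$$\mathbb E[Y_t/N]\ge\tfrac78\,e^{-\ell_k}e^{-k\Delta-\eta L}=\tfrac78\,e^{-(1-\eta)L}\ge2e^{-L}.$$

Lemma 4.3 with $\varrho=e^{-L}/N$ gives $\mathbb E\,U(X_t^{M_2})\ge e^{-L}$ on a landscape in $\mathcal C(1/4,3)\subset\mathcal C(1/4,d)$. ∎

**Proof of Lemma 4.4.** In this proof $m$ and $\Lambda$ have parameter $D$, and $B=w\,m(w)\in[2\ell,6\ell]$. At inverse temperature $\beta\in[1,e^L]$ we use the coordinates

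$$b=\beta/N,\qquad y=bi,\qquad g=y-D.$$

The symbols $O(b)$ and $o(1)$ refer to $N\to\infty$ and are uniform in the schedule. Set

$$\Sigma(x)=\int_0^xm(v)(1-v/w)\,\mathrm dv,\qquad a_0=\Sigma(\eta w),\qquad a_1=\Sigma((1-\eta)w),\qquad g_0=\eta w/4.$$

Since $\Sigma(w)=\ell$, concavity of $m$ gives

$$\ell-a_1\ge(1-\eta)\eta^2B/2\ge(1-\eta)\eta^2\ell.\tag{4.2}$$

*Step 1: equilibrium estimates.* We have $\alpha_i\sim i^D/\Gamma(D+1)$, so the law of $y$ under $\mu_\beta$ converges to the Gamma law of shape $D+1$. By Stirling's formula, the limiting density at $D+g$, for $g\ge0$, lies between $e^{-\Lambda(g)}/(3\sqrt D)$ and $e^{-\Lambda(g)}/(2\sqrt D)$.

Convexity gives $\Lambda(2g_0)\le\Lambda(\eta w)/2\le a_0$ and $\Lambda(w)\ge2\ell$. The limiting probability of $\{g\ge g_0\}$ is thus at least $g_0e^{-a_0}/(3\sqrt D)$. That of $\{g\ge w\}$ is at most $e^{-2\ell}/(2\sqrt D\,m(w))$. As $w^2\ge2\ell D$ and $\ell\ge\ell_0$, for large $N$ we obtain

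$$\mu_\beta(g\ge g_0)>e^{-a_0},\qquad \mu_\beta(g\ge w)\le2e^{-2\ell}.\tag{4.3}$$

Now let $g\ge g_0$, with $y$ bounded. Then $g^2/y\ge\eta^2B/16\ge1$, and

$$1-r_i=\frac{bg}y+O(b^2),\qquad b\sigma_i=\int_0^\infty(1+v/y)^De^{-v}\,\mathrm dv+o(1).$$

For $v\le y/g\le g$, the logarithmic derivative of the integrand is at least $-2g/y$. The integral is therefore at least $e^{-2}y/g$. For large $N$ it follows that

$$1/\sigma_i\le8(1-r_i).\tag{4.4}$$

*Step 2: an average of quantiles.* At a time in $[u,u']$, write

$$p_i=\mathbb P(Y=i),\qquad S_i=-\log\mathbb P(Y\ge i),\qquad h_i=p_i/\mathbb P(Y\ge i).$$

Since $p_i/\mu_\beta(i)$ is non-decreasing, we have $h_i\le1/\sigma_i$ and $p_i\ge r_ip_{i-1}$. The forward equation gives

$$\dot S_i=\sigma_i^2\Big(h_i-\frac{r_ih_{i-1}}{1-h_{i-1}}\Big)\ge0.\tag{4.5}$$

Call $i$ *active* if $a_0\le S_i\le a_1$. The law of $Y$ dominates $\mu_\beta$, so (4.3) shows that active indices and their predecessors have $g\ge g_0$. The tails of $Y$ decrease in time by (4.5), so active indices have $y$ bounded independently of $N$. Thus (4.4) applies to all these indices, and $h_i=O(b)$.

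Define a weight $\omega$, equal to zero outside $[a_0,a_1]$, by

$$\omega(\Sigma(x))=\frac{x}{1-x/w},\qquad \eta w\le x\le(1-\eta)w.$$

It increases on $[a_0,a_1]$ and is at most $w/\eta$. Its total mass satisfies

$$W:=\int\omega=\int_{\eta w}^{(1-\eta)w}x\,m(x)\,\mathrm dx\ge wB/5.$$

With $q(a)=\max\{i:S_i\le a\}$, set

$$R=\sum_{i\ge1}\frac1i\int_{S_i}^\infty\omega(a)\,\mathrm da=\int\omega(a)\sum_{i=1}^{q(a)}\frac1i\,\mathrm da.$$

Up to Euler's constant and an error $o(1)$, the ratio $R/W$ is a weighted average of the numbers $\log q(a)$. The function $R$ is absolutely continuous in time. We claim that, almost everywhere,

$$-\dot R/W\le(1+26\eta)/w.\tag{4.6}$$

*Step 3: the derivative of $R$.* Put $k_i=1/(i(1-r_i))$. On the active indices $i_0,\dots,i_1$, this sequence is decreasing and equals $1/g+O(b)$. We combine (4.1), (4.5) and $h/(1-h)\ge h+h^2$ to get

$$-\dot R\le\sum_i\omega(S_i)\,ik_i^2(h_i-h_{i-1})+\sum_i\omega(S_i)\big(k_ih_{i-1}-ik_i^2r_ih_{i-1}^2\big).\tag{4.7}$$

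By (4.4), $ik_ih_i\le8$. Since $i\,\omega(S_i)$ increases over the active indices, summation by parts bounds the first sum by

$$\frac w\eta\Big(i_1k_{i_1}^2h_{i_1}+\sum_{i_0\le i<i_1}ih_i(k_i^2-k_{i+1}^2)\Big)\le\frac{16w}{\eta}k_{i_0}\le65\eta^{-2}.$$

Let $S(y)$ be the linear interpolation of the values $S_i$. In the relevant range its slope is bounded, and $h_{i-1}=bS'+O(b^2)$ on the interval between $b(i-1)$ and $bi$. Also, $\omega\circ S$ has total variation at most $2w/\eta$. The second sum in (4.7) therefore equals

$$\int\omega(S)\Big(\frac{S'}g-\frac{yS'^2}{g^2}\Big)\mathrm dy+O(b).\tag{4.8}$$

*Step 4: bounding the integral.* On the interval where $a_0\le S\le a_1$, define the non-decreasing Lipschitz function $x(y)$ by $S=\Sigma(x)$. Write

$$\theta=1-x/w,\qquad m=m(x),\qquad \rho=x/g,\qquad \Psi=\theta\,x\,m\,(1-\rho).$$

Then $S'=m\theta x'$ and $y/(D+x)=1-m+m/\rho$. The integrand in (4.8) is

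$$F=m\rho x'-m\theta\rho^2(1-m+m/\rho)\,x'^2.$$

The derivative of $x\,m(x)$ is $m(2-m)$, so

$$\Psi'=m\theta\rho^2+mx'\Big[(1-\rho)\big(\theta(2-m)-(1-\theta)\big)-\theta\rho\Big].$$

Together with $\omega(S)S'/w=m(1-\theta)x'$, this gives

$$\frac{\omega(S)S'}w+\Psi'-F=m\theta\Big[\rho^2\big(1+(1-m+m/\rho)x'^2\big)-x'\big(2+(4-m)(\rho-1)\big)\Big].$$

The last bracket is non-negative. Indeed, $1-m+m/\rho\ge\rho^{-m}$, so the AM–GM and Bernoulli inequalities give

$$\rho^2\big(1+(1-m+m/\rho)x'^2\big)\ge2x'\rho^{2-m/2}\ge x'\big(2+(4-m)(\rho-1)\big).$$

At the right endpoint, $\theta=\eta$ and so $\Psi\le\eta B$. At the left endpoint, $x=\eta w$ and $\rho\le4$, so $\Psi\ge-4\eta B$. Integrating and returning to (4.7), we obtain

$$-\dot R\le W/w+5\eta B+66\eta^{-2}.$$

Since $W\ge wB/5$ and $B\ge2\ell_0$, this proves (4.6).

*Step 5: conclusion.* At time $u$, every $q(a)$ with $a\ge a_0$ is at least $N(D+g_0)/\beta(u)$. By (4.6), at time $u'$ we have

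$$\frac{\beta(u')\,q(a_1)}N\ge(D+g_0)\exp\big\{\Delta-(1+26\eta)(1-27\eta)\Delta-o(1)\big\}\ge(D+g_0)(1+\eta\Delta).$$

As $D+g_0\ge\eta(D+w)/4$, the right side is at least $D+3\kappa$. Thus $\mathbb P(Y_{u'}\in A_{u'})\ge e^{-a_1}$. The lemma now follows from (4.2) and the second bound in (4.3). ∎

**Proof of Lemma 4.5.** Let $\chi(s)=(D+2\kappa)e^{-\zeta(u)-4s/\kappa}$. The hypothesis gives $\beta(s)\chi(s)\ge D+2\kappa$ on $[u,t]$, with equality at $s=u$. Moreover, $\chi$ is bounded below independently of $N$ and of the schedule.

For large $N$, every $i>N\chi(s)$ therefore satisfies $i\ge2\kappa$ and

$$r_i\le e^{-\beta(s)/N+D/i}\le e^{-2\kappa/i}\le1-\kappa/i.$$

By (4.1), $\sigma_i\le i/\kappa$. Since $\sigma_i-1=r_{i+1}\sigma_{i+1}$ and $r_{i+1}\le1$, the upward rate from $i$ is at least $(\sigma_i-1)^2$. This also holds at $i=N^2$, where both quantities vanish.

Take $f(i)=\prod_{k=1}^i(1+\kappa/k)^{-1}$. For $i>N\chi(s)$,

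$$\frac{G_{\beta(s)}f(i)}{f(i)}\le\frac{\kappa\sigma_i^2}i-\frac{\kappa(\sigma_i-1)^2}{i+1+\kappa}\le\frac{2\kappa\sigma_i}i+\frac{\kappa(1+\kappa)\sigma_i^2}{i^2}\le4.$$

Thus $e^{-4s}f(Y_s)$ is a supermartingale up to the first time that $Y_s\le N\chi(s)$. The function $f$ is decreasing and asymptotic to a constant times $i^{-\kappa}$, while $e^{-4s}\chi(s)^{-\kappa}$ is constant. By optional stopping, the probability of reaching the barrier by time $t$ is at most

$$(1+o(1))\Big(\frac{D+2\kappa}{D+3\kappa}\Big)^\kappa\le2e^{-\kappa^2/(D+3\kappa)}\le2e^{-2\ell/3}\le\frac18.\qquad∎$$

## 5. Epilogue: What do the lower bounds rule out?

The lower bounds show that the gap and the heat capacity cannot give a better guarantee for $X^{M_2}$, even when $c_{M_1}>c_{M_2}=0$. The upper bounds use only these two quantities and reversibility. The same constants are therefore optimal over all Gibbs-reversible families of generators that satisfy the two bounds of Definition 2.2.

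The hard landscapes grow with the required accuracy, so the results do not describe the limit $t\to\infty$ on one fixed finite landscape. In particular, they are consistent with the convergence theorems of Choi (2019). The landscapes are also built for the purpose, with proposal rates much larger than $\lambda$. Our bounds measure time, which can be far smaller than the number of evaluations of $U$.

Finally, we measure the energy of the current state, as is customary in the convergence theory of annealing. We make no claim about the best state visited, about reheating, or about schedules that react to the trajectory.

## 6. Conclusion and future work

For deterministic non-increasing schedules started in equilibrium, a uniform gap and bounded heat capacity give a worst-case running time asymptotic to $L\,w_d(\ell)/(4\lambda)$ in the range of Theorem 3.1. For fixed $d$, the optimal worst-case expected error is $\exp\{-(2+o(1))\sqrt{\lambda t}\}$.

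Three questions remain. First, can a deterministic schedule that reheats improve the constants? Second, what is the optimal time when the total proposal rate is at most a fixed multiple of $\lambda$? Third, what replaces $w_d$ when the gap and the heat capacity have prescribed profiles that vary with the temperature?
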